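# Most p-Parametric Linear Optimization Problems with $C^{1,\alpha}$ Data Are Regular When $\alpha\ge (p-1)/(p+1)$

Claude

*Autonomous unpublished manuscript*

We consider linear optimization problems with $n$ variables, $l$ equations and $m$ inequalities, whose coefficients are $C^{1,\omega}$ functions of $p$ parameters. For $l<n\le l+m$ we determine all concave moduli of continuity $\omega$ for which regularity in the sense of Kojima is generic. For Hölder moduli the condition is $\alpha\ge(p-1)/(p+1)$, equality included. The condition is sufficient for all $n,l,m$, and under it the regular problems contain an open and dense set in the strong topology.

## 0. Introduction

Kojima and Hirabayashi [11] call a parametric program regular if zero is a regular value of the piecewise differentiable mapping that describes its Karush-Kuhn-Tucker points. For smooth problems with one parameter, the generic singularities are described in [9] and, in the linear-quadratic case, in [10]. Pateva [12, Theorems 2.2 and 2.3] proved that regularity is generic among linear problems with one parameter and $C^1$ coefficients. For smooth problems with several parameters, nondegeneracy at almost every parameter value is studied in [8].

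The usual way to obtain density is Sard's theorem, preceded by smoothing if necessary. This works for $C^1$ data and any number of parameters. It is not available in general when a modulus of continuity $\omega$ is prescribed for the derivatives, because smooth functions are not dense in $C^{1,\omega}$.

The closest result known to us is due to Bagnara, Boutros, De Lellis and Mayboroda [1, Theorem 1.5]. It gives the Morse-Sard property, almost surely, for nondegenerate random $C^{1,\alpha}$ mappings $\mathbb T^d\to\mathbb R^{d-j}$ with $\alpha>j/(j+2)$. For $p$ parameters, a covering argument of that kind gives density of the regular problems when
$$\alpha>\alpha_p:=\frac{p-1}{p+1}.$$
It gives no conclusion at $\alpha=\alpha_p$, or for any larger modulus.

We find the exact condition (Theorem 3.2). For a concave modulus $\omega$, regularity is generic in $C^{1,\omega}$ if
$$\limsup_{\delta\to0}\frac{\omega(L\delta)}{\omega(\delta)}\ge L^{\alpha_p}\qquad\text{for every }L>1.\tag{R}$$
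If (R) fails and $l<n\le l+m$, there is a nonempty open set of irregular problems. For $p\ge2$, condition (R) includes the critical modulus $\delta^{\alpha_p}$, all moduli $\delta^{\alpha_p}\log^A(1/\delta)$, and some moduli that decay more slowly than every power. The main step is Lemma 2.2, which removes degenerate zeros at the critical exponent.

We also show that for $C^1$ data and $l<n\le l+m$, regularity is prevalent in the sense of [7] exactly when $p=1$ (Theorem 3.4).

## 1. Preliminaries

The parameter space $\mathbb R^p$ carries the maximum norm, and derivatives carry the operator norms. Cubes are closed and parallel to the axes. By $3Q$ we denote the cube concentric with $Q$ and three times as wide. Smooth means $C^\infty$, and mes is outer Lebesgue measure.

**Definition 1.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put
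$$\|f\|_{C^1(K)}=\sup_K(|f|+|Df|),\qquad \|f\|_{C^2(K)}=\|f\|_{C^1(K)}+\sup_K|D^2f|,$$
$$[f]_{\omega,K}=\sup_{t\ne t'\in K}\frac{|Df(t)-Df(t')|}{\omega(|t-t'|)},\qquad \|f\|_{\omega,K}=\|f\|_{C^1(K)}+[f]_{\omega,K}.$$
We omit $K$ when $K=\mathbb R^p$. The class $C^{1,\omega}$ consists of the $C^1$ mappings with $\|f\|_{\omega,K}<\infty$ for every cube $K$. For $\omega(\delta)=\delta^\alpha$ we write $\alpha$ in place of $\omega$.

Concavity gives $\omega(r\delta)\ge\min\{r,1\}\,\omega(\delta)$. Hence, by the usual formulas for derivatives, the class $C^{1,\omega}$ is preserved by products, compositions and the implicit function theorem. Also
$$\|g\|_\omega\le3\|g\|_{C^2}\qquad\text{if }\omega(1)=1.\tag{1}$$

We collect the coefficients of a linear problem in a vector $v=(c,d_i,q_i,a_j,b_j)\in\mathbb R^N$, where $N=n+(l+m)(n+1)$. Let $\mathfrak L=C^1(\mathbb R^p,\mathbb R^N)$ and $\mathfrak L^\omega=C^{1,\omega}(\mathbb R^p,\mathbb R^N)$. An element $\sigma$ of either space defines the problem
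$$PL_\sigma(t):\quad\min\{c(t)x:\ d_i(t)x=q_i(t),\ i\le l;\ \ a_j(t)x\le b_j(t),\ j\le m\}.$$

**Definition 1.2.** Let $Q_1,Q_2,\dots$ be the unit cubes with integer vertices. The *weak topology* $\tau$ on $\mathfrak L^\omega$ is given by the seminorms $\|\cdot\|_{\omega,Q_i}$. In the *strong topology* $\tau_s$, a basis of neighbourhoods of $\sigma$ is formed by the sets
$$\{\sigma+\gamma:\ \|\gamma\|_{\omega,Q_i}<\varepsilon_i\text{ for all }i\},\qquad\varepsilon_i>0.$$
On $\mathfrak L$ we use the seminorms $\|\cdot\|_{C^1(Q_i)}$ instead.

The topology $\tau$ is completely metrizable, and $\tau_s$ is finer. A set is *generic* if it contains a countable intersection of open dense sets.

With $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$, the Kojima mapping is $H(\sigma(t),x,y)$, where
$$H(v,x,y)=\begin{pmatrix}c+\sum_{i\le l}y_id_i+\sum_{j\le m}y_{l+j}^+a_j\\ q_i-d_ix\quad(i\le l)\\ y_{l+j}^-+b_j-a_jx\quad(j\le m)\end{pmatrix}.$$
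A partition $\pi=(J^+,J^0,J^-)$ of $\{1,\dots,m\}$ defines a *face*, on which $y_{l+j}\ge0$, $y_{l+j}=0$ or $y_{l+j}\le0$ respectively. Let $z$ be the vector $(x,y)$ without the coordinates $y_{l+j}$, $j\in J^0$. On the face, $H$ coincides with
$$G_\pi(v,z)=W_\pi(v)z+r(v),\qquad r(v)=(c,q,b),$$
where the matrix $W_\pi$ is an affine function of the $d_i$ and $a_j$ alone. In particular $D_vG_\pi$ is surjective.

**Definition 1.3** ([11, 12]). The problem $PL_\sigma$ is *regular* if, for every $\pi$, the Jacobian of $(z,t)\mapsto G_\pi(\sigma(t),z)$ has rank $n+l+m$ at every zero with $z$ in the face. The set of such $\sigma$ is denoted by $\mathcal H$.

The sets
$$X_{\pi,k}=\{v:\ \operatorname{rank}W_\pi(v)=k,\ r(v)\in\operatorname{Im}W_\pi(v)\}$$
are semialgebraic. By [2, Theorem 9.7.11], $\mathbb R^N$ has a finite partition into smooth submanifolds, called strata, such that every $X_{\pi,k}$ is a union of strata and Whitney's condition (a) holds. This condition says that if points $v_k$ of a stratum $S$ converge to a point $v$ of a stratum $S'$, and $T_{v_k}S\to T$, then $T_vS'\subset T$. We fix such a partition.

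A mapping $\sigma$ is *transversal* to a manifold $S$ at $t$ if $\sigma(t)\notin S$ or $\operatorname{Im}D\sigma(t)+T_{\sigma(t)}S=\mathbb R^N$. Let $\mathcal T$ be the set of those $\sigma$ that are everywhere transversal to all strata.

**Lemma 1.4.** *$\mathcal T\subset\mathcal H$.*

Proof. Let $\sigma\in\mathcal T$, $v=\sigma(t)$ and $G_\pi(v,z)=0$. The stratum $S$ through $v$ lies in some $X_{\pi,k}$. The rank of $W_\pi$ is constant on $S$, so its Moore-Penrose inverse $W_\pi^\dagger$ is smooth there. For $v'\in S$ put $z(v')=z-W_\pi(v')^\dagger G_\pi(v',z)$. Then $z(v)=z$ and $G_\pi(v',z(v'))=0$. Differentiation gives $D_vG_\pi(v,z)\,T_vS\subset\operatorname{Im}W_\pi(v)$. So the image of the Jacobian in Definition 1.3 contains
$$D_vG_\pi(v,z)\big(T_vS+\operatorname{Im}D\sigma(t)\big)=\mathbb R^{n+l+m}.\qquad\square$$

A *critical zero* of a $C^1$ mapping $f:\mathbb R^p\to\mathbb R^k$ is a point where $f=0$ and $Df$ is not surjective. Let $Z(f)$ be the set of these points. For compact $K$, the property $Z(f)\cap K=\emptyset$ persists under $C^1$-small perturbations.

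**Remark 1.5.** Locally, and after a permutation of the coordinates, a stratum of codimension $k\ge1$ coincides with a graph $\Gamma=\{v''=\psi(v')\}$, where $\psi:\mathbb R^{N-k}\to\mathbb R^k$ is smooth. Thus there are countably many such graphs with the property that transversality to all of them implies $\sigma\in\mathcal T$. Transversality of $\sigma=(\sigma',\sigma'')$ to $\Gamma$ at $t$ means $t\notin Z(\sigma''-\psi\circ\sigma')$.

## 2. Removability of the critical zeros

Functions in this section are real valued unless otherwise stated. Let $\mathcal A\cong\mathbb R^{p+1}$ be the space of affine functions on $\mathbb R^p$. Given $f\in C^{1,\omega}$ and a cube $Q$ of side $\delta$, put
$$\mathcal A(Q)=\{\lambda\in\mathcal A:\ |(f-\lambda)(t)|\le\delta\omega(\delta)\text{ and }|D(f-\lambda)(t)|\le\omega(\delta)\text{ for some }t\in Q\}.$$
If $[f]_{\omega,Q}\le M$ and $\lambda\in\mathcal A(Q)$, the same inequalities hold at the centre of $Q$ with the extra factor $M+2$. Therefore
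$$\operatorname{mes}\mathcal A(Q)\le C(p,M)\,\delta\,\omega(\delta)^{p+1}.\tag{2}$$

The first lemma is essentially the dimension count of [1].

**Lemma 2.1.** *Let $f\in C^{1,\omega}$ and*
$$\liminf_{\delta\to0}\omega(\delta)/\delta^{\alpha_p}=0.\tag{3}$$
*Then $Z(f-\lambda)=\emptyset$ for almost every $\lambda\in\mathcal A$.*

Proof. Cover a unit cube by at most $(2/\delta)^p$ cubes of side $\delta$. By (2), the $\lambda$ for which $Z(f-\lambda)$ meets this unit cube have measure at most $C(\omega(\delta)/\delta^{\alpha_p})^{p+1}$. $\square$

At the critical exponent this count gives only finiteness of $Z(f-\lambda)$. We shall remove the remaining points by joining two affine perturbations along a hyperplane, using each on the side where it has no critical zero.

**Lemma 2.2.** *Let $p\ge2$, $\alpha=\alpha_p$ and $f\in C^{1,\alpha}$. For every cube $K$ and every $\varepsilon>0$ there is a smooth $g$ with $\|g\|_{\alpha,K}<\varepsilon$ and $Z(f-g)\cap K=\emptyset$.*

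Proof. After a cut-off we may assume that the support of $f$ lies in the interior of a cube $K_0$ with integer vertices. Let $M=[f]_\alpha$.

*Step 1: a first affine perturbation.* Let $\Phi(t)\in\mathcal A$ be the first order Taylor polynomial of $f$ at $t$, so that $Z(f-\lambda)=\Phi^{-1}(\lambda)$. Since $1+(p+1)\alpha=p$, inequality (2) reads $\operatorname{mes}\mathcal A(Q)\le C\operatorname{mes}Q$. As $\Phi(Q)\subset\mathcal A(Q)$, covering by cubes gives
$$\operatorname{mes}\Phi(E)\le C(p,M)\operatorname{mes}E\qquad\text{for all }E\subset\mathbb R^p.\tag{4}$$

Let $\nu_k(\lambda)$ be the number of dyadic cubes $Q\subset K_0$ of side $2^{-k}$ with $\lambda\in\mathcal A(Q)$. The integrals of the $\nu_k$ are bounded. By Fatou's lemma, $\liminf\nu_k(\lambda)<\infty$ almost everywhere.

Let $U_j$ be the set of $t$ such that $\Phi(t')\ne\Phi(t)$ whenever $0<|t'-t|\le1/j$. This is a $G_\delta$ set. Let $E$ be the union, over $j$, of the sets of points of $U_j$ that are not Lebesgue density points of $U_j$. Then $E$ is null, and so is $\Phi(E)$ by (4).

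Choose $\lambda_0\ne0$ with
$$\|\lambda_0\|_{\alpha,K}<\varepsilon/2,\qquad\lambda_0\notin\Phi(E),\qquad\nu:=\liminf\nu_k(\lambda_0)<\infty.$$
The set $Z(f-\lambda_0)$ lies in the support of $f$ and can be covered by $\nu$ arbitrarily small cubes. So it is finite, and each of its points is a density point of some $U_j$. It suffices to remove one such point $t_0$, without creating new critical zeros, by a smooth perturbation of arbitrarily small norm supported in an arbitrarily small neighbourhood of $t_0$.

*Step 2: rescaling.* Let $\delta\to0$ through those values $2^{-k}$ for which $\nu_k(\lambda_0)=\nu$, and put
$$F_\delta(t)=\delta^{-1-\alpha}(f-\lambda_0)(t_0+\delta t).$$
We have $F_\delta(0)=0$, $DF_\delta(0)=0$ and $[F_\delta]_\alpha=M$. Along a subsequence, $F_\delta$ converges locally in $C^1$ to some $F\in C^{1,\alpha}$. From now on $\delta$ belongs to this subsequence.

The set $Z(F)$ is bounded. Indeed, $\nu+1$ of its points at mutual distances greater than $1$ would give, for small $\delta$, $\nu+1$ different dyadic cubes $Q\subset K_0$ of side $\delta$ with $\lambda_0\in\mathcal A(Q)$. Choose $R>0$ with $Z(F)\subset\{|t|<R\}$. Put $B=\{|t|\le R+1\}$ and write $\|\cdot\|=\|\cdot\|_{C^2(B)}$.

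Let $\mathcal B_\delta$ be the set of $\mu\in\mathcal A$ for which $F_\delta-\mu$ has at least two critical zeros in $B$. Take $j$ such that $t_0$ is a density point of $U_j$. For small $\delta$, each of these critical zeros $t$ satisfies $t_0+\delta t\notin U_j$. Hence (4), applied to $F_\delta$, gives
$$\operatorname{mes}\mathcal B_\delta\le C\operatorname{mes}\{t\in B:\ t_0+\delta t\notin U_j\}\longrightarrow0.\tag{5}$$

We shall prove the following assertion.

(∗) *For every $\eta>0$ and all small $\delta$ there is a smooth $\gamma$ with $\|\gamma\|\le\eta$ and $Z(F_\delta-\gamma)\cap B=\emptyset$.*

This is enough. Let $\chi$ be smooth, equal to $1$ for $|t|\le R$ and supported in the interior of $B$. For small $\eta$ and $\delta$, the function $F_\delta-\chi\gamma$ has no critical zero in $B$: it equals $F_\delta-\gamma$ for $|t|<R$, and it is $C^1$-close to $F$ on the rest of $B$. The required perturbation is $\delta^{1+\alpha}(\chi\gamma)((t-t_0)/\delta)$. By (1), its norm $\|\cdot\|_\alpha$ is at most $3\|\chi\gamma\|_{C^2}\le C(\chi)\eta$.

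*Step 3: a finite family of affine functions.* Put $e_{i,\xi}(t)=t_i-\xi$. Choose $s>0$ such that $s\|e_{i,\xi}\|\le\eta/5$ for all $i$ and all $|\xi|\le R+3$. In particular $s\le\eta/5$. Then choose $h\in(0,1]$ with
$$sh>M(2h)^{1+\alpha}.\tag{6}$$
We consider the finitely many triples $(i,\xi,\theta)$ with $1\le i\le p$, $\xi\in h\mathbb Z$, $|\xi|\le R+3$ and $\theta\in\{0,sh\}$.

Since $\alpha>\alpha_{p-1}$, Lemma 2.1 applies on hyperplanes. By Fubini's theorem there is $\lambda_1\in\mathcal A$ with $\|\lambda_1\|\le\eta/5$ such that, for every triple, the restriction of $F-\lambda_1-\theta$ to $\{t_i=\xi\}$ has no critical zero. The function $e_{i,\xi}$ vanishes on that hyperplane. So none of the functions
$$u=F-\lambda_1-\theta-re_{i,\xi},\qquad|r|\le s,$$
has a critical zero there. By compactness there is $\kappa\in(0,\eta/5]$ such that, for all triples and all such $u$,
$$|u|+|Du|>3\kappa\quad\text{on the slab }\{t\in B:\ |t_i-\xi|\le\kappa\}.\tag{7}$$

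Take a smooth $\zeta:\mathbb R\to\mathbb R$ equal to $0$ on $(-\infty,-\kappa]$ and to $1$ on $[\kappa,\infty)$. Choose an integer $P\ge1$ such that $(s/P)\|\zeta(e_{i,\xi})e_{i,\xi}\|\le\kappa$ for all triples.

None of these choices depends on $\delta$. For small $\delta$ we have $\|F_\delta-F\|_{C^1(B)}\le\kappa$. By (5), for small $\delta$ there is also $\lambda\in\mathcal A$ with $\|\lambda-\lambda_1\|\le\kappa$ such that none of the finitely many functions
$$\mu=\lambda+\theta+\frac{js}{P}\,e_{i,\xi},\qquad j=-P,\dots,P,\tag{8}$$
belongs to $\mathcal B_\delta$. They satisfy $\|\mu\|\le4\eta/5$. For a fixed triple we call the sequence (8) a *row*.

If some $F_\delta-\mu$ has no critical zero in $B$, then (∗) holds with $\gamma=\mu$. So assume that each has exactly one, denoted by $t(\mu)$. By (7), this point lies outside the slab of every row that contains $\mu$.

*Step 4: in some row, $t(\mu)_i-\xi$ changes sign.* Suppose not. The identities
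$$\lambda+se_{i,\xi}=\lambda+sh+se_{i,\xi+h},\qquad\lambda+sh-se_{i,\xi}=\lambda-se_{i,\xi+h}$$
show that the rows $(i,\xi,0)$ and $(i,\xi+h,sh)$ have a common element, and so do the rows $(i,\xi,sh)$ and $(i,\xi+h,0)$. Put $t=t(\lambda)$ and $t'=t(\lambda+sh)$. Following these rows, we obtain
$$t_i<\xi\ \Rightarrow\ t'_i<\xi+h,\qquad t'_i<\xi\ \Rightarrow\ t_i<\xi+h.$$
In each implication take the least $\xi\in h\mathbb Z$ that satisfies the premise. This gives $|t-t'|\le2h$. But $F_\delta-\lambda$ vanishes with its derivative at $t$, and it equals $sh$ at $t'$. Hence $sh\le M(2h)^{1+\alpha}$, contrary to (6).

*Step 5: joining.* By Step 4, some row has neighbouring elements $\mu,\mu'$ with $t(\mu)_i<\xi<t(\mu')_i$. Put
$$\gamma=\mu'+\zeta(e_{i,\xi})(\mu-\mu').$$
Then $\|\gamma-\mu'\|\le\kappa$, so $\|\gamma\|\le\eta$. For $t_i<\xi-\kappa$ we have $\gamma=\mu'$, and for $t_i>\xi+\kappa$ we have $\gamma=\mu$. Thus $F_\delta-\gamma$ has no critical zero in either of these parts of $B$. On the slab it is within $3\kappa$, in $C^1$, of one of the functions $u$ in (7), so it has no critical zero there. This proves (∗). $\square$

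To pass to general moduli we select scales at which $\omega$ is comparable to a power or better. They are a one-sided form of the Pólya peaks of [6].

**Lemma 2.3.** *Let $p\ge2$, $\alpha=\alpha_p$, and let $\omega$ satisfy (R). There are $\delta_k\to0$ such that the moduli $\omega_k(r)=\omega(r\delta_k)/\omega(\delta_k)$ converge uniformly on bounded intervals to a modulus $\omega_*$ with $\omega_*(r)\le2r^\alpha$ on $[0,1]$.*

Proof. Put $\varphi(\delta)=\omega(\delta)/\delta^\alpha$. We claim that for every integer $k\ge2$ there is $\delta_k\le1/k$ with $\varphi(r\delta_k)\le2\varphi(\delta_k)$ for all $r\in[1/k,1]$.

Suppose this fails for some $k$. Starting from any $\delta\le1/k$, we find $\delta=r_0>r_1>\cdots$ with $r_{j+1}\ge r_j/k$ and $\varphi(r_j)\ge2^j\varphi(\delta)$. Necessarily $r_j\to0$. Let $L=k^k$, and let $j$ be the last index with $r_j\ge\delta/L$. Then $j\ge k$ and $r_j<k\delta/L$. By concavity,
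$$\varphi(\delta/L)\ge\varphi(r_j)/k\ge2^k\varphi(\delta)/k\ge2\varphi(\delta).$$
So $\omega(\delta)/\omega(\delta/L)\le L^\alpha/2$ for all $\delta\le1/k$, which contradicts (R).

We have $\min\{r,1\}\le\omega_k(r)\le\max\{r,1\}$. By Helly's theorem a subsequence converges pointwise to a concave nondecreasing function $\omega_*$. The claim gives $\omega_*(r)\le2r^\alpha$ on $[0,1]$, so $\omega_*$ is a modulus. Monotone functions with a continuous limit converge uniformly on bounded intervals. $\square$

**Lemma 2.4.** *Let $\omega$ satisfy (R) and let $f\in C^{1,\omega}$. For every cube $K$ and every $\varepsilon>0$ there is a smooth $g$ with $\|g\|_{\omega,K}<\varepsilon$ and $Z(f-g)\cap K=\emptyset$.*

Proof. For $p=1$, condition (3) holds and Lemma 2.1 applies. Let $p\ge2$, and use the notation of Lemma 2.3. We may assume $M=[f]_\omega<\infty$ and $\varepsilon\le1$.

*Local argument.* For every $\eta>0$ there is $\kappa(\eta)>0$ such that the following holds for all large $k$. If $[F]_{\omega_k}\le M+1$ and $Q$ is a unit cube, then there is a smooth $g$, supported in the interior of $3Q$, with
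$$\|g\|_{\omega_k}\le\eta,\qquad|F-g|+|D(F-g)|\ge\kappa(\eta)\ \text{ on }Q.\tag{9}$$

Suppose not. By translation we fix $Q$. There are then $k_j\to\infty$ and $F_j$ with $[F_j]_{\omega_{k_j}}\le M+1$ for which no $g$ gives (9) with the lower bound $1/j$. Taking $g=0$, we see that $|F_j|+|DF_j|<1/j$ somewhere in $Q$. By Lemma 2.3 and the Arzelà-Ascoli theorem, a subsequence converges locally in $C^1$ to some $F\in C^{1,\omega_*}$.

It suffices to find a smooth $g$, supported in the interior of $3Q$, with $Z(F-g)\cap Q=\emptyset$ and $\|g\|_{\omega_k}\le\eta$ for all large $k$. Such a $g$ serves for $F_j$ when $j$ is large, which is a contradiction.

If $\omega_*$ satisfies (3), take a small affine function from Lemma 2.1, multiply it by a fixed cut-off function equal to $1$ near $Q$, and use (1).

Otherwise $\omega_*(r)\ge2c_0r^\alpha$ on $[0,1]$ for some $c_0\in(0,1/2]$. Since $F\in C^{1,\alpha}$, Lemma 2.2 on $3Q$ and the same cut-off give a smooth $g$, supported in the interior of $3Q$, with
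$$Z(F-g)\cap Q=\emptyset,\qquad(1+1/c_0)\|g\|_\alpha\le\eta.$$
Choose $r_0\in(0,1]$ with $r_0^{1-\alpha}\sup|D^2g|\le\|g\|_\alpha$. For large $k$ we have $\omega_k(r)\ge c_0r^\alpha$ on $[r_0,1]$. By concavity, $\omega_k(r)\ge c_0r_0^{\alpha-1}r$ for $r\le r_0$. Also $\omega_k(r)\ge2c_0$ for $r\ge1$. These three bounds give $[g]_{\omega_k}\le\|g\|_\alpha/c_0$, and so $\|g\|_{\omega_k}\le\eta$.

*Globalization.* We treat well separated cubes simultaneously, as in Donaldson's method [5]. Divide the cubes $Q_i$ into $3^p$ classes so that, within one class, the cubes $3Q_i$ have disjoint interiors. Put
$$\eta_1=\varepsilon/8,\qquad\eta_{j+1}=\tfrac14\min\{\eta_j,\kappa(\eta_j)\}.$$
Take $k$ so large that the local assertion holds for $\eta_1,\dots,\eta_{3^p}$, and that $\delta_k\le1$ and $\omega(\delta_k)\le1$. The function $F(t)=f(\delta_kt)/(\delta_k\omega(\delta_k))$ has $[F]_{\omega_k}=M$.

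For $j=1,\dots,3^p$, apply (9) with $\eta_j$ to $F-G_1-\dots-G_{j-1}$ on every cube of class $j$, and let $G_j$ be the sum of the resulting functions. Their supports are disjoint, so $\|G_j\|_{C^1}\le\eta_j$ and $[G_j]_{\omega_k}\le2\eta_j$. Since $\sum\eta_j\le\varepsilon/6$, the bound $M+1$ holds at every step.

Let $G=\sum G_j$. Then $\|G\|_{\omega_k}\le\varepsilon/2$. Moreover $Z(F-G)=\emptyset$, because $\sum_{i>j}\eta_i<\kappa(\eta_j)$. The function $g(t)=\delta_k\omega(\delta_k)G(t/\delta_k)$ has the required properties. $\square$

**Lemma 2.5.** *Let $f\in C^{1,\omega}(\mathbb R^p,\mathbb R^k)$.*

*a) Under (R), the conclusion of Lemma 2.4 holds for $f$, with $g$ taking values in $\mathbb R^k$.*

*b) Under (3), $Z(f-\lambda)=\emptyset$ for almost every affine $\lambda:\mathbb R^p\to\mathbb R^k$.*

Proof. We use induction on $k$, starting from Lemmas 2.4 and 2.1. Both (R) and (3) remain true when $p$ is decreased.

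Perturb $\tilde f=(f_1,\dots,f_{k-1})$ so that it has no critical zero in $K$, in case a), or in $\mathbb R^p$, in case b). If $k-1>p$, it has no zeros there and we are done. Otherwise these zeros are covered by finitely many, respectively countably many, pieces of the regular part of $\tilde f^{-1}(0)$ of the form
$$\{(t',\phi(t')):\ t'\in K'\}.$$
Here the coordinates are suitably permuted, $K'$ is a cube in $\mathbb R^{p-k+1}$, and $\phi\in C^{1,\omega}$. A point of such a piece belongs to $Z(f)$ exactly when $t'$ is a critical zero of $f_k(t',\phi(t'))$.

In case a), Lemma 2.4, applied on a cube containing $K'$ and the projection of $K$, removes these points by subtracting from $f_k$ a small function of $t'$. We treat the pieces in turn, taking each perturbation so small that the earlier pieces remain free of critical zeros.

In case b), fix the coefficients of $\lambda_k$ at the variables other than $t'$, and apply Lemma 2.1 to the remaining coefficients. The exceptional sets are $\sigma$-compact, so Fubini's theorem applies.

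If $p-k+1=0$, the pieces are points, and constant perturbations suffice in both cases. $\square$

We now show that (R) is necessary. The construction uses nested cubes as in Whitney's example [14]. Buczolich [4] constructed a $C^1$ function of two variables whose set of tangent planes has interior points. Here the tangency must survive all perturbations from a ball. This comes from a covering property like that of the blenders of Bonatti and Díaz [3].

**Lemma 2.6.** *Suppose that (R) fails. Let $Q_0=[0,1]^p$ and $M>0$. There is $f\in C^{1,\omega}$ such that $Z(f+g)\cap Q_0\ne\emptyset$ for every $g\in C^1$ with $\|g\|_{\omega,Q_0}\le M$.*

Proof. By homogeneity we take $M=1$, and we call such $g$ admissible. Since (R) fails, $p\ge2$, and there are $L_0>1$ and $\beta\in(0,\alpha_p)$ with $\omega(L_0\delta)\le L_0^\beta\omega(\delta)$ for small $\delta$. Iteration and concavity give a constant $C_0\ge1$ with
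$$\omega(L\delta)\le C_0L^\beta\omega(\delta)\qquad(L\ge1,\ L\delta\le1).$$
As $1+(p+1)\beta<p$, there is an even integer $L$ such that $\rho=C_0L^\beta$ satisfies
$$10\rho L\,(17\rho)^p\le(L/2)^p.\tag{10}$$
Put $\delta_k=L^{-k}$, $w_k=\omega(\delta_k)$ and $A=\max\{8\rho,1/w_0\}$. Then $w_{k+1}\le w_k\le\rho w_{k+1}$ and $\rho\le L/2$.

*Construction.* We define finite families $\mathcal G_k$ of disjoint cubes of side $\delta_k$, and smooth functions $f_k$ that are affine on each cube of $\mathcal G_k$. We start with $\mathcal G_0=\{Q_0\}$ and $f_0=0$. A cube $Q$ of generation $k$, with centre $t_Q$, *fits* $g$ if its parent (when $k>0$) fits $g$ and
$$|(f_k+g)(t_Q)|\le Aw_k\delta_k,\qquad|D(f_k+g)|\le Aw_k\ \text{ on }Q.$$
The cube $Q_0$ fits every admissible $g$.

In the ball of linear forms of norm at most $Aw_k$, choose an $Aw_{k+1}/8$-net with at most $(17\rho)^p$ elements. Choose also numbers
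$$-2Aw_k\delta_k=\theta_1<\dots<\theta_P=2Aw_k\delta_k$$
with gaps at most $Aw_{k+1}\delta_{k+1}/2$ and with $P\le10\rho L$.

Divide each $Q\in\mathcal G_k$ into $(L/2)^p$ cells of side $2\delta_{k+1}$, and order them so that consecutive cells share a face. By (10), each form $\lambda$ of the net can be given its own block of $P$ consecutive cells. Let $t^1,\dots,t^P$ be the centres of the cells in this block. In the $j$-th cell we add to $f_k$ the function
$$\chi\big((t-t^j)/\delta_{k+1}\big)\,\big(\theta_j-\lambda(t-t_Q)\big),$$
where $\chi$ is a fixed smooth function, equal to $1$ for $|t|\le1/2$ and supported in $\{|t|<1\}$. Doing this for all $Q$, $\lambda$ and $j$ defines $f_{k+1}$. With constants $C$ independent of $k$,
$$|D^i(f_{k+1}-f_k)|\le Cw_k\delta_k^{1-i},\qquad i=0,1,2.\tag{11}$$
The *children* of $Q$ are the cubes of side $\delta_{k+1}$ centred at the points $t^j$ of all its blocks. The family $\mathcal G_{k+1}$ consists of the children that fit at least one admissible $g$.

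*If $Q\in\mathcal G_k$ fits an admissible $g$, so does one of its children.* The oscillation of $D(f_k+g)$ on $Q$ is at most $w_k\le Aw_{k+1}/8$. So for some $\lambda$ in the net, the function $u=f_k+g-\lambda(\cdot-t_Q)$ satisfies $|Du|\le Aw_{k+1}/4$ on $Q$. It follows that $|u|\le2Aw_k\delta_k$ on $Q$. Along the block of $\lambda$, the numbers $u(t^j)+\theta_j$ begin nonpositive, end nonnegative, and change by at most $Aw_{k+1}\delta_{k+1}$ at each step. One of them therefore has absolute value at most $Aw_{k+1}\delta_{k+1}$. On the corresponding child we have $f_{k+1}+g=u+\theta_j$, so that child fits $g$.

*Convergence.* Let $k'>k$. If $t$ lies in no cube of $\mathcal G_k$, then $Df_{k'}(t)=Df_k(t)$. Otherwise, let $i\le k'$ be the largest index for which $t$ lies in a cube of $\mathcal G_i$. This cube and its ancestors fit a common $g$, so $|Df_i(t)-Df_k(t)|\le2Aw_k$. Also, $Df_{k'}(t)$ equals $Df_i(t)$ or $Df_{i+1}(t)$. By (11), $|Df_{k'}-Df_k|\le Cw_k$ everywhere.

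Hence $f_k$ converges in $C^1$ to a function $f$ with $|Df-Df_k|\le Cw_k$. Since $w_{i+1}/\delta_{i+1}\ge2w_i/\delta_i$, inequality (11) also gives $|D^2f_k|\le Cw_k/\delta_k$. For $\delta_{k+1}<|t-t'|\le\delta_k$ we obtain
$$|Df(t)-Df(t')|\le Cw_k\le C\rho\,\omega(|t-t'|).$$
Thus $f\in C^{1,\omega}$. For every admissible $g$ there is a nested sequence of cubes that fit $g$, and their common point is a critical zero of $f+g$. $\square$

## 3. Genericity of the regularity

The next lemma turns a critical zero of a function into an irregular Karush-Kuhn-Tucker point. In it we write $v=(v',v'')$, where $v''=c_n$ is the last cost coefficient.

**Lemma 3.1.** *Let $l<n\le l+m$. There are $\bar v'\in\mathbb R^{N-1}$, $\eta>0$ and a smooth $\psi:\mathbb R^{N-1}\to\mathbb R$ with the following property. Let $f\in C^1$, let $\gamma=(\gamma',\gamma'')\in\mathfrak L$ satisfy $\|\gamma\|_{C^1(Q_0)}<\eta$, and put*
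$$g_\gamma=\gamma''+\psi(\bar v'+\gamma').$$
*If $Z(f+g_\gamma)\cap Q_0\ne\emptyset$, then $\sigma=(\bar v',f)+\gamma$ does not belong to $\mathcal H$.*

Proof. Let $e_i$ be the unit vectors of $\mathbb R^n$ and put $k=n-l$. Define $\bar v'$ as follows:

- $d_i=e_i$ and $q_i=c_i=0$ for $i\le l$, and $c_i=1$ for $l<i<n$;
- $a_j=-e_{l+j}$ and $b_j=0$ for $j\le k$;
- $a_j=0$ and $b_j=1$ for $j>k$.

Take the face with $J^+=\{1,\dots,k-1\}$, $J^0=\{k\}$ and $J^-=\{k+1,\dots,m\}$. If the $n$-th equation of $G_\pi=0$ is omitted, there remains a square linear system for $z$ that does not contain $c_n$. At $\bar v'$ this system is nonsingular. Its solution has $x=0$, $y_i=0$ for $i\le l$, $y_{l+j}=1$ for $j\in J^+$, and $y_{l+j}=-1$ for $j\in J^-$.

So for $v'$ near $\bar v'$ the solution $z(v')$ is smooth and lies in the face. The omitted component of $G_\pi(v,z(v'))$ has the form $c_n+\psi(v')$. After shrinking the neighbourhood we extend $\psi$ smoothly, and we choose $\eta$ so that $\sigma'(Q_0)$ lies in this neighbourhood.

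Near $Q_0$, the mapping $t\mapsto G_\pi(\sigma(t),z(\sigma'(t)))$ has the single nonzero component $f+g_\gamma$. Its derivative vanishes at a critical zero $t$ of that component. Hence the kernel of the Jacobian in Definition 1.3 contains the $p$-dimensional graph of $D(z\circ\sigma')(t)$. There are $n+l+m-1+p$ variables, so the rank is at most $n+l+m-1$. $\square$

**Theorem 3.2.** *Let $p\ge1$ and let $\omega$ be a modulus.*

*a) If (R) holds, then for all $n,l,m$ the regular problems contain a subset of $\mathfrak L^\omega$ that is open and dense with respect to $\tau_s$, and is a dense $G_\delta$ set with respect to $\tau$. The same is true in $\mathfrak L$ for every $p$.*

*b) If (R) fails and $l<n\le l+m$, then $\mathfrak L^\omega\setminus\mathcal H$ contains a nonempty set that is open in both topologies.*

Proof. a) By Lemma 1.4 it suffices to show that $\mathcal T$ has the stated properties.

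*Openness.* Let $\mathcal T_i$ be the set of those $\sigma$ that are transversal to all strata at the points of $Q_i$. It is open for the seminorm $\|\cdot\|_{C^1(Q_i)}$, by the following standard argument (cf. [13]).

Suppose that $\sigma_k\to\sigma$ and $\sigma_k\notin\mathcal T_i$. Along a subsequence there are a stratum $S$, points $t_k\to t$ in $Q_i$ with $\sigma_k(t_k)\in S$, and unit vectors $w_k\to w$ such that $w_k$ is orthogonal to $T_{\sigma_k(t_k)}S$ and to $\operatorname{Im}D\sigma_k(t_k)$. We may assume that the tangent spaces converge. By condition (a), $w$ is orthogonal to the stratum through $\sigma(t)$. It is also orthogonal to $\operatorname{Im}D\sigma(t)$, so $\sigma\notin\mathcal T_i$.

Consequently $\mathcal T=\bigcap\mathcal T_i$ is open for $\tau_s$ and a $G_\delta$ set for $\tau$.

*Density.* Let $\sigma\in\mathfrak L^\omega$ and $\varepsilon_i>0$ be given. Let $\mathfrak B$ be the Banach space of those $\gamma\in\mathfrak L^\omega$ for which the norm $\sup_i\|\gamma\|_{\omega,Q_i}/\varepsilon_i$ is finite. For a graph $\Gamma$ from Remark 1.5 and a cube $Q_i$, consider the set of $\gamma\in\mathfrak B$ such that $\sigma+\gamma$ is transversal to $\Gamma$ on $Q_i$. This set is open.

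It is also dense. Given $\gamma$, apply Lemma 2.5 a) on $3Q_i$ to $(\sigma+\gamma)''-\psi\circ(\sigma+\gamma)'$, where the splitting and $\psi$ are those of $\Gamma$. Multiply the resulting $g$ by a fixed cut-off function, equal to $1$ near $Q_i$ and supported in the interior of $3Q_i$, and subtract the product from $\gamma''$. Only finitely many cubes are affected, so the change can be made arbitrarily small in $\mathfrak B$.

By Baire's theorem these countably many sets have a common element $\gamma$ of norm less than $1$. Then $\sigma+\gamma\in\mathcal T$. So $\mathcal T$ is dense for $\tau_s$, and hence for $\tau$. In $\mathfrak L$ the proof is the same, with smooth approximation and Sard's theorem in place of Lemma 2.5.

b) Use the notation of Lemma 3.1. For $\|\gamma\|_{\omega,Q_0}<\eta$, the norms $\|g_\gamma\|_{\omega,Q_0}$ are bounded by some $M$. Take $f$ from Lemma 2.6 for this $M$. By Lemma 3.1, every problem $(\bar v',f)+\gamma$ with $\|\gamma\|_{\omega,Q_0}<\eta$ is irregular. $\square$

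For $p=1$, the assertion about $\mathfrak L$ contains Theorems 2.2 and 2.3 of [12]. For Hölder moduli we obtain the following.

**Corollary 3.3.** *Let $l<n\le l+m$ and $0<\alpha\le1$. In either topology, the regular problems are dense among the $p$-parametric linear problems with $C^{1,\alpha}$ data if and only if $\alpha\ge(p-1)/(p+1)$. In that case they are generic.*

We turn to size in the sense of measure. A Borel set is *shy* if some compactly supported probability measure vanishes on all its translates. A set is *prevalent* if its complement lies in a shy Borel set [7].

**Theorem 3.4.** *a) Let $\sigma\in\mathfrak L^\omega$ with $\omega$ satisfying (3), or let $p=1$ and $\sigma\in\mathfrak L$. Then $\sigma+\lambda\in\mathcal T\subset\mathcal H$ for almost every affine $\lambda:\mathbb R^p\to\mathbb R^N$.*

*b) If $p\ge2$ and $l<n\le l+m$, then $\mathfrak L\setminus\mathcal H$ contains a translate of every $\tau$-compact subset of $\mathfrak L$.*

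*Consequently, for $l<n\le l+m$, the set $\mathcal H$ is prevalent in $(\mathfrak L,\tau)$ if and only if $p=1$.*

Proof. a) For each graph from Remark 1.5, fix $\lambda'$ and apply Lemma 2.5 b) to $\sigma''-\psi\circ(\sigma'+\lambda')$. Fubini's theorem gives the assertion for $\mathfrak L^\omega$. For $p=1$ every modulus satisfies (3). Near any compact interval, a $C^1$ mapping coincides with a compactly supported one, which belongs to some $C^{1,\omega}$.

b) The set $\mathcal H$ is invariant under multiplication by $R>0$, because multiplying $v$ and the coordinates $y_{l+j}$, $j\in J^-$, by $R$ multiplies $G_\pi$ by $R$. So we may assume that all elements $\gamma$ of the given compact set satisfy $\|\gamma\|_{C^1(Q_0)}<\eta$.

The functions $g_\gamma$ form a compact subset of $C^1(Q_0)$. Hence there is a bounded nondecreasing function $\omega_0$ with $\omega_0(0+)=0$ such that $|Dg_\gamma(t)-Dg_\gamma(t')|\le\omega_0(|t-t'|)$ on $Q_0$ for all $\gamma$. Put $\beta=\alpha_p/2$, choose a modulus $\omega_1\ge\omega_0^{1/\beta}$, and let $\omega=\omega_1^\beta$. Then $\omega$ is a modulus with $\omega(L\delta)\le L^\beta\omega(\delta)$ for $L\ge1$, so (R) fails. The norms $\|g_\gamma\|_{\omega,Q_0}$ are bounded. By Lemmas 2.6 and 3.1, translation by a suitable $(\bar v',f)$ carries the compact set into $\mathfrak L\setminus\mathcal H$.

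Finally, for $p=1$, part a) shows that the Borel set $\mathfrak L\setminus\mathcal T$ is shy. For $p\ge2$, a set that contains a translate of every compact set cannot lie in a shy set. $\square$

We do not decide whether regularity is prevalent in $\mathfrak L^\omega$ when (R) holds but (3) fails.

**Remark 3.5.** Condition (R) is not a bound on the size of $\omega$. Let $p\ge2$.

- A modulus equal to $\delta^{\alpha_p}\log^A(1/\delta)$ near $0$, with $A>0$, satisfies (R), although the bound in the proof of Lemma 2.1 tends to infinity.
- A modulus equal to $1/\log(1/\delta)$ near $0$ does not satisfy (R).
- Let $\delta_j=e^{-j^2}$ and $\omega(\delta_j)=1/j!$ for $j\ge1$, with $\omega$ linear between these points and constant after $\delta_1$. This modulus decays more slowly than every power. For fixed $L>1$ and large $j$,
$$\frac{\omega(\delta_j/L)}{\omega(\delta_j)}\le\frac1{j+1}+\frac1L,$$
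so it satisfies (R) for every $p$.

**Remark 3.6.** The set $\mathcal H$ itself need not be open, which is why Theorem 3.2 refers to a subset. Let $p=1$, $n=2$, $l=0$, $m=1$, and take the constant data $c=(1,0)$, $a_1=0$, $b_1=0$. This problem has no Karush-Kuhn-Tucker points and is therefore regular. An arbitrarily small compactly supported perturbation makes $a_1=(-\varepsilon,0)$ on an interval. The Kojima mapping then vanishes for $x_1=0$, $y_1=1/\varepsilon$, all $x_2$ and all $t$ in that interval. This zero set is two-dimensional, so the perturbed problem is not regular.
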